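# A short proof of first order convergence for a gradient projection method in stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Gong, Liu, Tang, Zhao, and Zhou for their fully discrete gradient projection method. The state is scalar and the control is deterministic. Under a slightly weaker form of their smoothness conditions, and for $\Delta x^2=O(\Delta t)$, the adjoint and gradient errors are $O(\Delta t+\Delta x^2/\Delta t)$. If the gradient is also Lipschitz and strongly monotone at the optimal control, then for suitable step sizes the iterates approach that control geometrically, up to an error of the same order. The proof needs no auxiliary discrete control problem, no quadrature error theorem, and no regularity theory for the Kolmogorov equation. We also correct the step size condition in the original statement.

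**Key words.** stochastic optimal control, gradient projection, adjoint equation, Markov chain approximation, weak error

**AMS subject classifications.** 60H35, 65C20, 93E20

## 1. Introduction.

Stochastic control problems can rarely be solved in closed form. Two main families of numerical methods start from dynamic programming [4, 10] and from the stochastic maximum principle [2, 18]. Gradient projection methods belong to the second family: they obtain the gradient of the cost from an adjoint equation and use it in a projected descent step.

Following Du, Shi, and Liu [5], Gong, Liu, Tang, Zhao, and Zhou [8] proposed such a method for deterministic controls. They discretize the adjoint equation by the Euler scheme, Gauss–Hermite quadrature, and linear interpolation. Their main result [8, Theorem 4.6] gives first order convergence when $\Delta x=\Delta t$. Later work treats meshfree interpolation [14], feedback controls [9], state constraints [17], and samplewise gradients [1]. The closest of these, [14], keeps the organization of the proof in [8] and quotes its theorem on the iteration.

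That proof passes through the minimizer of a discretized control problem. It splits the truncation error into eight terms, which are estimated by interpolation bounds, Itô–Taylor expansions, and a quadrature error theorem. It also relies on the smoothness of solutions of the backward Kolmogorov equation, stated without a written proof in [8, Lemma 4.3].

Here we prove all three estimates of [8, Theorem 4.6] by a shorter route, with three changes.

1. We compare the iterates directly with the exact optimal control. The discretized control problem disappears, together with the hypotheses on its minimizer and on the time regularity of the optimal control.
2. We insert the exact adjoint function into the scheme. Taylor's formula and three moments of the quadrature rule then give the whole truncation error.
3. We propagate test functions by the quadrature rule instead of the diffusion. The resulting functions are finite sums and can be differentiated term by term. One binomial inequality bounds both their derivatives and the moments of the scheme.

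The result is Theorem 4.7. It assumes four spatial derivatives of the coefficients, of the adjoint function, and of the integrand of the gradient, together with $\Delta x^2=O(\Delta t)$. The estimate for the control also needs Lipschitz continuity and strong monotonicity of the gradient at the optimum. Remark 4.2 locates the smoothness and mesh conditions in [8]. One hypothesis has to be changed: the step size condition printed in [8] lacks a square, and without it the iteration can diverge (Remark 3.2 and Example 1).

The individual tools are known. The contraction argument is the classical one for projected gradients, a method going back to [7]. Reading interpolation and quadrature weights as transition probabilities is standard [4, 10, 12]. The telescoping argument is that of Lindeberg and Trotter [16], applied to diffusions with the Kolmogorov solution in [15]; regularity of discrete semigroups is studied in [6, 13]. Comparison of a backward scheme with the solution of the associated PDE appears in [11]. Our stability step is the usual energy estimate for backward schemes, as in [3] and [8, Lemma 4.4]. The contribution is the shorter proof obtained by combining these tools.

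Section 2 states the problem. Section 3 describes the method and analyzes the iteration. Section 4 proves the error estimates, section 5 gives two examples concerning the hypotheses, and section 6 concludes.

## 2. Problem setup.

Let $W$ be a scalar Brownian motion and let $U=L^2(0,T)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For a nonempty closed convex set $\mathcal C\subset\mathbb R$, put $K=\{u\in U: u(t)\in\mathcal C\text{ a.e.}\}$. The state starts at a fixed $x_0\in\mathbb R$ and solves
$$dx_t=b(x_t,u(t))\,dt+\sigma(x_t,u(t))\,dW_t .$$
The cost is
$$J(u)=\mathbb E\Big[\int_0^T\big(h(x_t)+j(u(t))\big)dt+k(x_T)\Big],$$
and $u^*$ denotes a minimizer of $J$ over $K$.

**Assumption 2.1.** *The coefficients $b,\sigma$ belong to $C^1(\mathbb R^2)$ and have bounded first derivatives. The functions $h,j,k$ belong to $C^1(\mathbb R)$, and $h',j',k'$ grow at most linearly.*

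Under this assumption $J$ has a Gâteaux gradient $J'(u)\in U$; see [2]. Optimality gives $(J'(u^*),v-u^*)\ge0$ for all $v\in K$. In terms of the metric projection $P_K$ onto $K$, this says
$$u^*=P_K\big(u^*-\rho J'(u^*)\big)\qquad\text{for every }\rho>0. \tag{1}$$

## 3. The gradient projection method.

Write $\tau=\Delta t=T/N$ and $t_n=n\tau$. Let $U_N$ consist of the functions that are constant on each $[t_n,t_{n+1})$, and let $K_N=K\cap U_N$. Given an approximate gradient $J_N':K_N\to U_N$, step sizes $\rho_i>0$, and $u^0\in K_N$, the method is
$$u^{i+1}=P_{K_N}\big(u^i-\rho_iJ_N'(u^i)\big). \tag{2}$$

**Theorem 3.1.** *Suppose that there are $c,\Lambda>0$ such that, for all $v\in K$,*
$$\|J'(v)-J'(u^*)\|\le\Lambda\|v-u^*\|,\qquad \big(J'(v)-J'(u^*),v-u^*\big)\ge c\|v-u^*\|^2. \tag{3}$$
*Suppose also that, for some $\delta\in(0,1)$ and all $i$,*
$$1-2c\rho_i+\Lambda^2\rho_i^2\le\delta^2. \tag{4}$$
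*Then, with $\epsilon_N=\sup_i\|J'(u^i)-J_N'(u^i)\|$,*
$$\|u^i-u^*\|\le\delta^i\|u^0-u^*\|+\frac{2c\,\epsilon_N}{\Lambda^2(1-\delta)}.$$

*Proof.* The projection $P_K$ acts pointwise in time, so it maps $U_N$ into $K_N$. Hence $P_{K_N}=P_K$ on $U_N$, as was also noted in [8], and we may write $P_K$ in (2). Subtract (1). Since $P_K$ is nonexpansive,
$$\|u^{i+1}-u^*\|\le\big\|u^i-u^*-\rho_i\big(J'(u^i)-J'(u^*)\big)\big\|+\rho_i\epsilon_N\le\delta\|u^i-u^*\|+\rho_i\epsilon_N .$$
The second inequality follows by expanding the square and using (3) and (4). Condition (4) also forces $\rho_i<2c/\Lambda^2$. Summing a geometric series finishes the proof. ∎

*Remark 3.2.* In our notation, [8, Theorem 3.1] requires $0<1-2c\rho_i+(1+2\Lambda)\rho_i^2\le\delta^2$. The computation there squares the Lipschitz inequality, so $1+2\Lambda$ should read $1+2\Lambda^2$. The corrected condition implies (4). So does the printed one when $\Lambda\le1+\sqrt2$, but Example 1 shows that the printed one is insufficient in general.

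### 3.1. The representation of the gradient.

Fix $u\in K_N$, with value $u_n$ on $[t_n,t_{n+1})$. For functions of $x$, primes denote derivatives in $x$. Set
$$b_n=b(\cdot,u_n),\quad\sigma_n=\sigma(\cdot,u_n),\quad\beta_n=\partial_ub(\cdot,u_n),\quad\gamma_n=\partial_u\sigma(\cdot,u_n),$$
$$\mathcal L_n\psi=b_n\psi'+\tfrac12\sigma_n^2\psi'',\qquad f_n(p,q)=h'+b_n'p+\sigma_n'q .$$
The adjoint function $\eta(t)=\eta(t,\cdot)$ is continuous on $[0,T]\times\mathbb R$ and is a classical solution, on each strip $t_n\le t\le t_{n+1}$, of
$$-\partial_t\eta=\mathcal L_n\eta+f_n(\eta,\sigma_n\eta'),\qquad\eta(T)=k'. \tag{5}$$
As in [8], its existence and regularity are hypotheses; see Assumption 4.1. The gradient is then
$$J'(u)(t)=\mathbb E\,\phi_n(t,x_t)+j'(u_n),\qquad \phi_n(t)=\beta_n\eta(t)+\gamma_n\sigma_n\eta'(t),\qquad t\in[t_n,t_{n+1}). \tag{6}$$

We recall the derivation of this classical formula. The derivative $\chi$ of the state in a direction $v$ solves
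$$d\chi=(b_n'\chi+\beta_nv)\,dt+(\sigma_n'\chi+\gamma_nv)\,dW,\qquad\chi_0=0,$$
with coefficients evaluated at $x_t$, and
$$(J'(u),v)=\mathbb E\Big[\int_0^T\big(h'(x_t)\chi_t+j'(u)v\big)dt+k'(x_T)\chi_T\Big].$$
By Itô's formula and (5), the process $\eta(t,x_t)\chi_t$ has drift $\phi_n(t,x_t)v(t)-h'(x_t)\chi_t$. It starts at $0$ and ends at $k'(x_T)\chi_T$. Taking expectations gives (6).

### 3.2. The fully discrete scheme.

Let $\mathcal I$ be piecewise linear interpolation on the grid $\mathbb G=x_0+\Delta x\,\mathbb Z$. As in the error analysis of [8, section 4.2], the grid is not truncated. Let $\zeta$ be a random variable whose values and probabilities are the nodes and weights of the $L$-point Gauss–Hermite rule, with $L\ge2$. We use only that $\zeta$ takes finitely many values and that
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=1,\qquad\mathbb E\zeta^3=0. \tag{7}$$
With $d=\tau b_n(x)+\sqrt\tau\,\sigma_n(x)\zeta$, define
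$$Q_n\psi(x)=\mathbb E\,\psi(x+d),\qquad D_n\psi(x)=\tau^{-1/2}\,\mathbb E[\zeta\,\psi(x+d)].$$
The scheme [8, (41)–(42)] computes functions on $\mathbb G$ by
$$p_N=k',\qquad q_n=D_n\mathcal Ip_{n+1},\qquad p_n=Q_n\mathcal Ip_{n+1}+\tau f_n(p_n,q_n). \tag{8}$$
The last equation is linear in $p_n$ and is uniquely solvable when $\tau\sup|b_n'|<1$. The discrete expectation at time $t_n$ and the approximate gradient are
$$\hat{\mathbb E}_n[\psi]=(Q_0\mathcal I\cdots Q_{n-1}\mathcal I\psi)(x_0),\qquad J_N'(u)=\hat{\mathbb E}_n[\beta_np_n+\gamma_nq_n]+j'(u_n)\quad\text{on }[t_n,t_{n+1}), \tag{9}$$
where $\hat{\mathbb E}_0[\psi]=\psi(x_0)$.

## 4. Error estimates.

Throughout this section Assumption 2.1 holds, $\tau\le1$, and $\Delta x^2\le\kappa\tau$ for a fixed $\kappa$. We put
$$\varepsilon=\tau+\Delta x^2/\tau$$
and consider a control $u\in K_N$ with the following properties.

**Assumption 4.1.** *There is $M\ge1$ such that the following hold for all $0\le n<N$ and $t\in[0,T]$.*

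* *(a) The functions $b_n,\sigma_n$ are $C^4$. Their values at $0$ and their derivatives of orders one to four are bounded by $M$.*
* *(b) Problem (5) has a solution $\eta$. The function $h'$ is $C^2$, and $\eta(t,\cdot)$ and $\phi_n(t_n,\cdot)$ are $C^4$. These three functions and their derivatives up to the stated orders are bounded by $M(1+|x|)^M$.*

*Remark 4.2.* Theorem 4.6 of [8] is stated under the conditions of its Lemmas 4.3–4.5, used uniformly in the control. Part (a) and the conditions on $h'$ and $\eta$ come from [8, Lemma 4.5]. The condition on $\phi_n$ is the test function condition of [8, Lemma 4.3], which the proof of [8, Theorem 4.6] invokes for this same function. It cannot simply be omitted from Assumption 4.1 (Example 2). The restrictions $L\ge2$ and $\Delta x^2=O(\tau)$ are those of [8, Proposition 4.2], on which [8, Lemma 4.5] depends. In (b) we allow polynomial growth where [8] asks for bounded derivatives.

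Constants $C$, including those in $O(\cdot)$, depend only on $T,x_0,L,\kappa,M$ and the bounds in Assumption 2.1. A subscript indicates a further dependence. We write
$$\psi=O_*(a)\quad\text{if}\quad|\psi(x)|\le Ca(1+|x|)^C\ \text{ for all }x.$$
We call $\psi$ *regular* if it is $C^4$ and $\psi,\psi',\dots,\psi^{(4)}$ are all $O_*(1)$. Thus $\eta(t)$ and $\phi_n(t_n)$ are regular.

### 4.1. Preliminary results on the discrete expectation.

Let $\zeta_0,\dots,\zeta_{N-1}$ be independent copies of $\zeta$, and let
$$F_n(x)=x+\tau b_n(x)+\sqrt\tau\,\sigma_n(x)\zeta_n .$$
Starting from $X_0=x_0$, obtain $X_{n+1}$ by rounding $F_n(X_n)$ at random to one of its two neighboring nodes, with the interpolation weights as probabilities. The rounding error has conditional mean zero and size at most $\Delta x$.

Let $\mathbb E_n$ denote conditional expectation given the first $n$ steps. By construction,
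$$\mathbb E_n\psi(X_{n+1})=Q_n\mathcal I\psi(X_n),\qquad\mathbb E_n[\zeta_n\psi(X_{n+1})]=\sqrt\tau\,D_n\mathcal I\psi(X_n),\qquad\hat{\mathbb E}_n[\psi]=\mathbb E\,\psi(X_n). \tag{10}$$
All these discrete random variables take finitely many values.

**Lemma 4.3.** *Let $m\ge2$ be even. Let $(Y_s)_{l\le s\le N}$ be adapted and finitely valued, with $Y_l$ deterministic, and suppose that*
$$Y_{s+1}=Y_s+\tau A_s+\sqrt\tau B_s,\qquad\mathbb E_sB_s=0,\qquad|A_s|+|B_s|\le C(|Y_s|+R_s),$$
*where $R_s\ge0$. Then $\max_s\mathbb EY_s^m\le C_m\big(Y_l^m+\max_s\mathbb ER_s^m\big)$.*

*Proof.* The binomial expansion gives
$$Y_{s+1}^m\le Y_s^m+m\sqrt\tau\,Y_s^{m-1}B_s+C_m\tau\,(Y_s^m+R_s^m).$$
The middle term has mean zero. Take expectations and iterate, using $(1+C_m\tau)^N\le e^{C_mT}$. ∎

The lemma applies to $X$ with $R_s=1$, because the rounding error is at most $\sqrt{\kappa\tau}$. Hence $\mathbb E|X_n|^m\le C_m$. The usual moment bound for an SDE with Lipschitz coefficients of linear growth [18, Chapter 1] gives $\mathbb E|x_t|^m\le C_m$ as well. We will use these facts in the form
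$$\psi=O_*(a)\quad\Longrightarrow\quad\mathbb E\,\psi(X_n)^2+\mathbb E\,\psi(x_t)^2\le Ca^2. \tag{11}$$

**Lemma 4.4.** *If $\psi$ is regular and $t\in[t_n,t_{n+1}]$, then*
$$Q_n\psi=\psi+\tau\mathcal L_n\psi+O_*(\tau^2),\qquad D_n\psi=\sigma_n\psi'+O_*(\tau), \tag{12}$$
$$Q_n\mathcal I\psi=Q_n\psi+O_*(\Delta x^2),\qquad D_n\mathcal I\psi=D_n\psi+O_*(\Delta x^2/\sqrt\tau), \tag{13}$$
$$\mathbb E\,\psi(x_t)=\mathbb E\big[\psi(x_{t_n})+(t-t_n)\mathcal L_n\psi(x_{t_n})\big]+O(\tau^2). \tag{14}$$

*Proof.* We have $|d|\le C\sqrt\tau(1+|x|)$, and (7) gives
$$\mathbb Ed=\tau b_n,\qquad\mathbb Ed^2=\tau\sigma_n^2+O_*(\tau^2),\qquad\mathbb Ed^3=O_*(\tau^2),$$
$$\mathbb E[\zeta d]=\sqrt\tau\,\sigma_n,\qquad\mathbb E[\zeta d^2]=O_*(\tau^{3/2}).$$
Expand $\psi(x+d)$ by Taylor's formula, with a fourth order remainder for $Q_n$ and a third order remainder for $D_n$. This proves (12). The interpolation bound $\mathcal I\psi-\psi=O_*(\Delta x^2)$ gives (13). Finally, Itô's formula applied to $\psi$ and then to $\mathcal L_n\psi$ shows that the remainder in (14) is
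$$\int_{t_n}^t\int_{t_n}^s\mathbb E\,\mathcal L_n^2\psi(x_r)\,dr\,ds .$$
Since $\mathcal L_n^2\psi=O_*(1)$, this is $O(\tau^2)$ by (11). ∎

**Lemma 4.5.** *If $\psi$ is regular, then $|\mathbb E\,\psi(x_{t_n})-\mathbb E\,\psi(X_n)|\le C\varepsilon$ for $0\le n\le N$.*

*Proof.* Set $\psi_n=\psi$ and $\psi_l=Q_l\psi_{l+1}$ for $l<n$. We first show that the $\psi_l$ are regular, with one constant for all $l$ and $n$.

Let $Z_l(x)=x$ and $Z_{s+1}=F_s\circ Z_s$. Then $\psi_l(x)=\mathbb E\,\psi(Z_n(x))$, a finite sum of $C^4$ functions. For $0\le r\le4$,
$$Z_{s+1}^{(r)}=Z_s^{(r)}+\tau\,(b_s\circ Z_s)^{(r)}+\sqrt\tau\,\zeta_s\,(\sigma_s\circ Z_s)^{(r)} .$$
By the chain rule and Assumption 4.1(a), Lemma 4.3 applies to $Y_s=Z_s^{(r)}(x)$ with
$$R_s=1+\sum_{1\le a<r}|Z_s^{(a)}(x)|^r .$$
The initial values for $r=0,\dots,4$ are $x,1,0,0,0$. Induction on $r$ therefore gives, for every even $m$,
$$\mathbb E|Z_n(x)|^m\le C_m(1+|x|)^m,\qquad\mathbb E|Z_n^{(r)}(x)|^m\le C_m\quad(1\le r\le4).$$
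The chain rule for $\psi\circ Z_n$ and Hölder's inequality now show that $\psi_l$ is regular.

Apply Lemma 4.4 to $\psi_{l+1}$. Using (12) and (14) for the diffusion, (10) and (13) for the chain, and (11) for the remainders, we get
$$\mathbb E\,\psi_{l+1}(x_{t_{l+1}})=\mathbb E\,\psi_l(x_{t_l})+O(\tau^2),\qquad\mathbb E\,\psi_{l+1}(X_{l+1})=\mathbb E\,\psi_l(X_l)+O(\Delta x^2).$$
Summing over $l<n$ shows that both $\mathbb E\,\psi(x_{t_n})$ and $\mathbb E\,\psi(X_n)$ lie within $C\varepsilon$ of $\psi_0(x_0)$. ∎

### 4.2. The adjoint, gradient, and control errors.

By Assumption 4.1, the right side of (5) and its first two $x$-derivatives are $O_*(1)$. Integrating (5) in time and differentiating in $x$ gives
$$\eta^{(r)}(t)-\eta^{(r)}(s)=O_*(\tau),\qquad r=0,1,2,\quad s,t\in[t_n,t_{n+1}]. \tag{15}$$
Write $\eta_n=\eta(t_n)$. The errors of the scheme (8) are the grid functions
$$\mu_n=\eta_n-p_n,\qquad\nu_n=\sigma_n\eta_n'-q_n .$$

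**Lemma 4.6.** *There is $\tau_0>0$, with the same dependence as $C$, such that for $\tau\le\tau_0$,*
$$\max_{n\le N}\mathbb E\,\mu_n(X_n)^2+\tau\sum_{n<N}\mathbb E\,\nu_n(X_n)^2\le C\varepsilon^2.$$

*Proof.* Integrate (5) over $[t_n,t_{n+1}]$ and use (15) to obtain
$$\eta_n=\eta_{n+1}+\tau\mathcal L_n\eta_{n+1}+\tau f_n(\eta_n,\sigma_n\eta_n')+O_*(\tau^2).$$
By (12), (13), and (15), the exact solution thus satisfies the scheme up to small residuals:
$$\eta_n=Q_n\mathcal I\eta_{n+1}+\tau f_n(\eta_n,\sigma_n\eta_n')+O_*(\tau\varepsilon),\qquad\sigma_n\eta_n'=D_n\mathcal I\eta_{n+1}+O_*(\varepsilon).$$
Subtract (8) and evaluate at $X_n$. Put $y_n=\mu_n(X_n)$ and $z_n=\tau^{-1/2}\,\mathbb E_n[\zeta_ny_{n+1}]$. Then (10) and (11) give
$$\nu_n(X_n)=z_n+\tilde e_n,\qquad\mathbb E_ny_{n+1}=y_n-\tau\alpha_n,\qquad\alpha_n=b_n'(X_n)y_n+\sigma_n'(X_n)z_n+e_n,$$
where $\mathbb Ee_n^2+\mathbb E\tilde e_n^2\le C\varepsilon^2$.

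The variables $1$ and $\zeta_n$ are orthonormal under $\mathbb E_n$, so Bessel's inequality yields
$$\mathbb E_ny_{n+1}^2\ge(y_n-\tau\alpha_n)^2+\tau z_n^2\ge y_n^2-2\tau y_n\alpha_n+\tau z_n^2 .$$
Since $2y_n\alpha_n\le Cy_n^2+\frac12z_n^2+e_n^2$, it follows that
$$(1-C\tau)\,\mathbb Ey_n^2+\tfrac\tau2\,\mathbb Ez_n^2\le\mathbb Ey_{n+1}^2+C\tau\varepsilon^2. \tag{16}$$
Take $C\tau_0\le\frac12$. Because $y_N=0$, backward iteration of (16) gives $\max_n\mathbb Ey_n^2\le C\varepsilon^2$. Summing (16) over $n$ then gives $\tau\sum_n\mathbb Ez_n^2\le C\varepsilon^2$, and the bound for $\nu_n(X_n)=z_n+\tilde e_n$ follows. ∎

We can now prove the main result.

**Theorem 4.7.** *Let Assumption 2.1 hold, and let $L\ge2$, $\Delta x^2\le\kappa\Delta t$, and $\Delta t\le\tau_0$. For every $u\in K_N$ satisfying Assumption 4.1,*
$$\max_{n\le N}\hat{\mathbb E}_n[\mu_n^2]+\Delta t\sum_{n<N}\hat{\mathbb E}_n[\nu_n^2]\le C\Big(\Delta t^2+\frac{\Delta x^4}{\Delta t^2}\Big), \tag{17}$$
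$$\|J'(u)-J_N'(u)\|\le C\Big(\Delta t+\frac{\Delta x^2}{\Delta t}\Big). \tag{18}$$
*If all iterates (2) satisfy Assumption 4.1 with the same $M$, then (18) holds uniformly over them. If (3) and (4) hold as well, then*
$$\|u^i-u^*\|\le\delta^i\|u^0-u^*\|+\frac{2cC}{\Lambda^2(1-\delta)}\Big(\Delta t+\frac{\Delta x^2}{\Delta t}\Big). \tag{19}$$
*In particular, when $\Delta x=\Delta t$ and $M$ is independent of $N$, these hypotheses give*
$$\sup_i\|J'(u^i)-J_N'(u^i)\|=O(\Delta t),\qquad\limsup_{i\to\infty}\|u^i-u^*\|=O(\Delta t),$$
*where the second constant also depends on $c,\Lambda,\delta$.*

*Proof.* In view of (10), estimate (17) is Lemma 4.6. For $t\in[t_n,t_{n+1})$, formulas (6), (9), and (10) give
$$\begin{aligned}J'(u)(t)-J_N'(u)(t)={}&\mathbb E\big[\phi_n(t,x_t)-\phi_n(t_n,x_{t_n})\big]\\&+\mathbb E\,\phi_n(t_n,x_{t_n})-\mathbb E\,\phi_n(t_n,X_n)\\&+\mathbb E\big[(\beta_n\mu_n+\gamma_n\nu_n)(X_n)\big].\end{aligned}$$
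The functions $\beta_n,\gamma_n$ are bounded, so (15) gives $\phi_n(t)-\phi_n(t_n)=O_*(\tau)$. Together with (11) and (14), this shows that the first line is $O(\tau)$. The second line is $O(\varepsilon)$ by Lemma 4.5. The square of the third is at most $C\,\mathbb E[\mu_n(X_n)^2+\nu_n(X_n)^2]$. Squaring, integrating in $t$, and applying Lemma 4.6 proves (18).

The constant in (18) depends on $u$ only through $M$. Hence $\epsilon_N\le C\varepsilon$, and Theorem 3.1 gives (19). ∎

## 5. Two examples.

These examples concern the hypotheses and are not used in the proof.

*Example 1 (the step size).* Take $b=\sigma=h=k=0$, $j(w)=2w^2$, and $\mathcal C=\mathbb R$. Then $u^*=0$ and $J_N'(u)=J'(u)=4u$ on $U_N$, so (3) holds with $c=\Lambda=4$. For $\rho_i=4/5$,
$$1-2c\rho_i+(1+2\Lambda)\rho_i^2=9/25,$$
so the condition printed in [8] is met. Nevertheless $u^i=(-11/5)^iu^0$ diverges whenever $u^0\ne0$.

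*Example 2 (the condition on $\phi_n$).* Take $\sigma=h=j=0$, $k(x)=x$, $x_0=0$, $\mathcal C=[0,1]$, and
$$b(x,w)=1+\sin w\,\big(\sin^2x+|\sin w|^{1/2}\big)^{1/8}.$$
This $b$ is $C^1$ with bounded derivatives. For $u=0$ we have $b_n\equiv1$, $x_t=t$, and $\eta\equiv1$. Thus Assumption 4.1 holds except for the condition on $\phi_n=|\sin x|^{1/4}$.

By (6), $J'(0)(t)=|\sin t|^{1/4}$. The distance of this function from the constants in $L^2(0,\Delta t)$ is of exact order $\Delta t^{3/4}$. Since $J_N'(0)$ is constant on that interval, (18) fails for $\Delta x=\Delta t$.

## 6. Conclusion.

Under the smoothness, mesh, and monotonicity conditions of [8], and with the step size condition corrected, first order convergence follows from a few elementary estimates. Taylor's formula gives consistency, the binomial and Bessel inequalities give stability, and a direct contraction transfers the gradient error to the control. Beyond the classical formula for the gradient, the only stochastic analysis required is Itô's formula and the moment bound for the state.
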